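# Endogenous Learning with Gaussian Processes in Finite-Inventory Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with limited stock changes its price as stock and time run down, even if it never experiments. For parametric demand this variation is known to drive learning. We ask how much it reveals when demand is a black box, modelled by a Gaussian Process (GP) with the squared exponential kernel.

We study a policy that refits the GP before each of $N$ selling seasons and follows the optimal plan for the fitted curve, with no exploration. When inventory is scarce and proportional to the season length, seasons of length $\log N$ suffice for regret $N^{1/2+o(1)}$, the best possible exponent. For regular demand curves the regret falls to $N^{o(1)}$. When inventory is fixed, the worst-case regret is $N^{5/6+o(1)}$, with matching upper and lower bounds. In that case seasons of length about $\log N/\log\log N$ are the threshold for any polynomial improvement on linear regret.

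## 1. Introduction

In dynamic pricing with finite inventory, a firm sells $C$ perishable units over $T$ periods, and the best price depends on the stock and time that remain [1]. If the demand curve is unknown and the season is repeated $N$ times, the firm must also learn from its sales. The simplest policy estimates demand and then acts as though the estimate were true. With unlimited inventory this greedy policy can settle on a wrong price forever [2].

With scarce inventory the plan itself calls for different prices in different states. Den Boer and Zwart [3] showed that this *endogenous learning* identifies a two-parameter demand curve. Anand, Agrawal and Bodas [4] recently removed the parametric model. Their algorithm GP-Fin-Model-Based fits a squared exponential GP after each season and plans by dynamic programming, with no exploration bonus.

This raises a question about the design of that algorithm. Two distinct prices identify two parameters, but a GP has infinitely many, and a greedy plan may avoid a whole interval of prices. Can inventory alone do the exploring for a GP, and at what cost?

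We answer this for unit demand with a known choke price. The cost depends on both the inventory and the season length. Our contributions are as follows.

- We prove a nonparametric endogenous learning inequality. The prices posted in one season of an optimal plan control the estimation error at all prices (Theorem 1).
- For every sufficiently scarce inventory, we bound the greedy regret by $O_\varepsilon(T^6N^{5/6+\varepsilon})+O(T^{-cT}N\log N)$ (Theorem 2).
- For proportional inventory we obtain regret $N^{1/2+o(1)}$, and $N^{o(1)}$ for regular demand (Theorem 3).
- For fixed inventory we show that the exponent $5/6$ cannot be improved, and that short seasons give regret $N^{1-o(1)}$ (Theorem 4).

Section 2 covers related work and preliminaries. Section 3 gives the model, the algorithm and the upper bounds. Section 4 gives the lower bounds and a comparison with policies that explore. Proofs are in the appendices.

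## 2. Related work and Preliminaries

### 2.1 Related Work

The closest work is [3]. It proves $O(\log^2N)$ regret for a slightly modified certainty-equivalent policy under parametric demand. Theorem 3(b) is a nonparametric counterpart in which the greedy prices are never modified. Nonparametric policies for limited inventory, such as those of Besbes and Zeevi [5] and Wang, Deng and Ye [6], experiment on purpose.

Theorem 2 of [4] states that GP-Fin-Model-Based has sublinear regret up to a misspecification term. Its proof applies a sup-norm rate of Yang, Bhattacharya and Pati [7, Corollary 2.1]. That rate is proved for independent, uniformly distributed inputs, so it does not cover prices chosen greedily. We do not use this theorem. The spread of the greedy prices is the subject of the present paper.

Greedy policies are known to succeed when exogenous covariates are diverse [8, 9], including in semiparametric pricing [10]. Our model has no covariates. Slivkins, Xu and Zuo [11] characterize when greedy has linear or sublinear regret in structured bandits. Here we determine an intermediate exponent. We know of no earlier sharp rate for exploration-free nonparametric pricing with inventory.

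We borrow three ideas. Balancing noise amplification against polynomial truncation is standard in the extrapolation of analytic functions [12, 13]. Our bound on the movement of bid prices is a discrete Oleinik estimate, as in the numerical analysis of conservation laws [14]. Our lower bound builds on the familiar way in which greedy abandons an arm after unlucky samples [11].

### 2.2 Preliminaries on Gaussian Processes

Prices lie in $I=[p_l,1]$ with $0<p_l<1$. Let $k(p,p')=\exp(-(p-p')^2/2\ell^2)$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The letters $K$ and $c$ denote positive constants that may change between occurrences. They depend only on $\ell$, $p_l$ and the parameters $\lambda,a,L,B$ introduced below.

**The function space.** For a power series $P(x)=\sum_jb_jx^j$, put $[P](p)=e^{-x^2/2\ell^2}P(x)$, where $x=1-p$. Expanding the kernel shows that $\mathcal H$ consists of the functions $[P]$ with

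$$\|[P]\|_{\mathcal H}^2=\sum_j j!\,\ell^{2j}b_j^2<\infty. \tag{1}$$

On the diagonal, $\partial_p^j\partial_{p'}^jk=(2j-1)!!/\ell^{2j}$. This gives the first bound below, and the Landau–Kolmogorov inequality then gives the second:

$$\|f^{(j)}\|_\infty\le K^j\sqrt{j!}\,\|f\|_{\mathcal H},\qquad \|f\|_{C^i}\le K_j\|f\|_\infty^{1-i/j}\|f\|_{\mathcal H}^{i/j}\quad(0\le i\le j). \tag{2}$$

**Concentration.** Let $p_i$ be predictable prices and let $\epsilon_i\in[-1,1]$ be martingale differences. Let $\mathbf K_j$ be the kernel matrix of the first $j$ prices, and fix $\lambda>0$. With probability at least $1-\delta$, for all $j$ and all $f\in\mathcal H$,

$$\Big(\sum_{i\le j}\epsilon_if(p_i)\Big)^2\le\Big(\lambda\|f\|_{\mathcal H}^2+\sum_{i\le j}f(p_i)^2\Big)\Big(\log\det(\mathrm{Id}+\mathbf K_j/\lambda)+2\log\tfrac1\delta\Big). \tag{3}$$

This is due to Abbasi-Yadkori; see [15, Theorem 1]. It also applies to a predictably chosen subsequence. Moreover, $\log\det(\mathrm{Id}+\mathbf K_j/\lambda)\le K\log^2(3j)$ [16, Theorem 5].

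## 3. Greedy Pricing with Finite Inventory

### 3.1 Problem Formulation

Each season starts with $C\ge1$ units and lasts $T$ periods. While stock remains, the firm posts a price $p\in I$ in each period and sells one unit with probability $h(p)$, independently of the past. Unsold units perish.

Fix $a\in(0,1)$, $L\ge1$, and an incumbent price $p^\circ$ with known demand $d^\circ$, as in [2]. Define the closed convex set

$$\mathcal S=\big\{g\in\mathcal H:\ g(1)=0,\ \ g(p^\circ)=d^\circ,\ \ a(1-p)\le g(p)\le1-a,\ \ |g'|,|g''|\le L\ \text{ on }I\big\}.$$

**Assumption 1.** The true curve $h$ lies in $\mathcal S_B=\{g\in\mathcal S:\|g\|_{\mathcal H}\le B\}$.

We do not assume that demand is monotone or that revenue is unimodal.

A state $(s,t)$ means that $s$ units and $t$ periods *remain*. For $g\in\mathcal S$, the optimal value $V_g$ and the bid price $D_g(s,t)=V_g(s,t)-V_g(s-1,t)$ satisfy

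$$V_g(s,t)=V_g(s,t-1)+\max_{p\in I}\big(p-D_g(s,t-1)\big)g(p),\qquad V_g(0,t)=V_g(s,0)=0. \tag{4}$$

Let $\psi_g$ be a policy that posts a maximizer in (4), with arbitrary measurable tie-breaking. We write $\mathrm{Regret}_h(N)$ for $NV_h(C,T)$ minus the expected revenue over $N$ seasons.

### 3.2 GP-Fin-Greedy: Model-Based Pricing without Exploration

Let $\mathcal D_n$ index the observations $(p_i,d_i)$ made before season $n$, where $d_i\in\{0,1\}$ records a sale.

> **Algorithm 1: GP-Fin-Greedy**
>
> For each season $n=1,2,\dots$:
>
> 1. Compute $\mu_n=\arg\min_{g\in\mathcal S}\ \sum_{i\in\mathcal D_n}(d_i-g(p_i))^2+\lambda\|g\|_{\mathcal H}^2$.
> 2. Solve (4) with $g=\mu_n$.
> 3. Follow $\psi_{\mu_n}$ for the season and record the outcomes.

When the inequality constraints are slack, $\mu_n$ is the GP posterior mean with noise variance $\lambda$, conditioned on the two known values. The algorithm uses neither $N$ nor $B$.

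It differs from GP-Fin-Model-Based [4] in three ways. The hyperparameters are fixed, the estimate is kept in $\mathcal S$, and the planner uses exact Bernoulli transitions. The model is therefore correctly specified, and all regret comes from learning.

### 3.3 Regret Analysis of GP-Fin-Greedy

Our first result says that an optimal plan is itself an informative experiment.

**Theorem 1 (Endogenous learning).** *There is a constant $\rho_0\in(0,1]$ with the following property. Let $C\le\rho_0T$, let $1\le m\le\rho_0T$ be an integer, and put $\omega=\max\{C/T,1/m\}$. For all $g\in\mathcal S$ and $f\in\mathcal H$,*

$$\|f\|_\infty\le T^2\Big(\frac K\omega\Big)^m\,\mathbb E_g\Big[\max_{p\text{ posted}}|f(p)|\Big]+\Big(\frac K{\sqrt m}\Big)^m\|f\|_{\mathcal H}.$$

*The expectation is over one season of $\psi_g$ under demand $g$.*

See Appendix A.2 for the proof. Applying the theorem to $f=\mu_n-h$ gives a finite-sample regret bound.

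**Theorem 2 (Regret of GP-Fin-Greedy).** *Under Assumption 1, for every $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $N$ and all $C\le\rho_0T$,*

$$\mathrm{Regret}_h(N)\le K_\varepsilon T^6N^{5/6+\varepsilon}+K\,T^{-cT}N\log(3N).$$

The second term is negligible once $T\ge\log N$. In asymptotic statements, $N\to\infty$ and $T$ depends on $N$. So does $C$, unless it is said to be fixed.

Call $h$ *$\gamma$-regular* if for each $D\in[0,1]$ there is $p_D\in I$ with

$$(p_D-D)h(p_D)-(p-D)h(p)\ge\gamma(p-p_D)^2\qquad\text{for all }p\in I.$$

This holds, for example, if the second derivative of $(p-D)h(p)$ is always at most $-2\gamma$.

**Theorem 3 (Proportional inventory).** *Fix $\rho\in(0,\rho_0)$. Suppose that $\rho T\le C\le\rho_0T$ and $\log N\le T\le N^{o(1)}$.*

*(a) Uniformly over $h\in\mathcal S_B$, $\mathrm{Regret}_h(N)\le N^{1/2+o(1)}$.*

*(b) For each $\gamma>0$, uniformly over $\gamma$-regular $h\in\mathcal S_B$, $\mathrm{Regret}_h(N)\le N^{o(1)}$.*

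See Appendix A.3 for the proofs of Theorems 2 and 3.

**Remark (Where the exponents come from).** With proportional inventory, the posted prices sweep an interval of constant length. With fixed inventory, the price with $t$ periods left is within $O(1/t)$ of the choke price. Most of any $m$ distinct prices in a plan then lie in an interval of length about $1/m$. Extrapolating from them multiplies the noise $N^{-1/2}$ by about $m^m$ and leaves a truncation error of about $m^{-m/2}$. The two errors balance at $N^{-1/6}$.

## 4. Limits of Greedy Pricing with Fixed Inventory

### 4.1 Matching Lower Bounds

Early mistakes and fluctuations of the estimate also move the prices, so the greedy policy might learn more than Theorem 1 guarantees. The next theorem shows that this does not change the exponent. Throughout this section $\ell$ and $\lambda$ are arbitrary, and

$$p_l=\tfrac14,\quad p^\circ=\tfrac12,\quad d^\circ=\tfrac14,\quad a=\tfrac14,\quad L=50,\quad B\ge B_0, \tag{5}$$

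where $B_0$ depends only on $\ell$.

**Theorem 4 (Fixed inventory).** *Assume (5) and fix $C\ge1$.*

*(a) If $\log N\le T\le N^{o(1)}$, then $\sup_{h\in\mathcal S_B}\mathrm{Regret}_h(N)=N^{5/6+o(1)}$.*

*(b) If $\log\log N\le T=o(\log N/\log\log N)$, then $\sup_{h\in\mathcal S_B}\mathrm{Regret}_h(N)=N^{1-o(1)}$.*

*Both lower bounds are attained by strictly decreasing demand curves.*

See Appendix B.1 for the proof. In the hard instance, a deep last-minute discount is slightly better than the incumbent price. The policy abandons the discount after unlucky sales, and its data at higher prices cannot correct the mistake.

**Remark (The critical season length).** Suppose $b\log N/\log\log N\le T\le N^{o(1)}$ for some fixed $b>0$. Theorem 2 then gives regret at most $N^{1-b'}$ for some $b'>0$ and all large $N$. Together with Theorem 4(b), this places the threshold for polynomially sublinear regret at $T\asymp\log N/\log\log N$.

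### 4.2 Baseline algorithms

The natural baseline is optimistic planning, which follows the best plan for the most profitable curve in a confidence set. The following comparison uses standard arguments.

**Lemma 1 (Comparison with exploring policies).** *Let $C\le T$. Optimistic planning has regret at most $KT^2\sqrt N\log^2(3NT)$ on $\mathcal S_B$. Under (5), every policy has regret at least $cT^{-9/2}\sqrt N$ for some $h\in\mathcal S_B$.*

The proof is in Appendix B.2. The table lists the resulting worst-case exponents of $N$ under (5), for $T\le N^{o(1)}$.

| Inventory | Season length | Greedy | Best policy |
|---|---|---|---|
| $\rho T\le C\le\rho_0T$ | $T\ge\log N$ | $1/2$ | $1/2$ |
| fixed | $T\ge\log N$ | $5/6$ | $1/2$ |
| fixed | $\log\log N\le T=o(\log N/\log\log N)$ | $1$ | $1/2$ |

## 5. Conclusion and Future Work

Scarce inventory can replace exploration for a squared exponential GP. It does so at no cost in the regret exponent when the stock is proportional to the season length. With a fixed stock the exponent rises from $1/2$ to $5/6$.

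These results concern exponents. We have not optimized $\rho_0$ or the powers of $T$, and the $o(1)$ terms decay slowly. The lower bound for the greedy policy uses the incumbent price, while the upper bounds do not. It remains open to find the exact exponent between fixed and proportional inventory, to treat constant $T$, and to allow multi-unit demand or learned hyperparameters.

## Appendix A. Upper Bounds

### A.1 Notations

Fix $g\in\mathcal S$. We measure prices and bid prices from the choke price:

$$x=1-p\in[0,X],\quad X=1-p_l,\quad \varphi(x)=g(1-x),\quad w(s,t)=1-D_g(s,t),\quad w(0,t)=0.$$

For $w\in[0,1]$, let $\Phi(w)=\max_x(w-x)\varphi(x)$. Write $x(w)$ for any maximizer, and put $u(w)=\varphi(x(w))$. In state $(s,t)$, the policy $\psi_g$ posts $1-x(w(s,t-1))$. Equation (4) becomes

$$V_g(s,t+1)=V_g(s,t)+\Phi(w(s,t)),\qquad w(s,t+1)=w(s,t)-\Phi(w(s,t))+\Phi(w(s-1,t)). \tag{6}$$

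Let $S_t$ be the stock when $t$ periods remain. We use two standard facts.

*Coupling.* Run one policy for at most $T$ periods under $g$ and under $h$, with common uniform random variables. The runs differ with probability at most $\mathbb E_h\sum_{p\text{ posted}}|g(p)-h(p)|$. Hence the expected revenues differ by at most $T^2\|g-h\|_\infty$, and so do $V_g(s,t)$ and $V_h(s,t)$.

*Bellman gaps.* The gap of price $p$ in state $(s,t)$ is $\max_q(q-D)h(q)-(p-D)h(p)\ge0$, where $D=D_h(s,t-1)$. By telescoping (4), regret equals the expected sum of the gaps of the posted prices.

### A.2 Proof of Theorem 1

We show that a season ending with enough unsold stock contains $m$ well-separated prices. Lemmas 2–4 are proved afterwards.

Put $\varrho=C/T$. Take $w_0$ and $K_1$ from Lemma 3(c), enlarging $K_1$ so that $K_1\ge1/w_0$. By Lemma 3(b), $w(C,T-1)\le K_2\varrho$ for some constant $K_2$. With $c_1$ from Lemma 4, set

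$$K_3=\lceil8K_1K_2/c_1\rceil,\qquad \rho_0=\min\Big\{\frac{w_0}{2K_2},\frac1{K_3}\Big\},\qquad\theta=\max\Big\{K_2\varrho,\frac1{8K_1m}\Big\}.$$

Then $c\omega\le\theta\le w_0/2$ and $K_3m\le T$.

Apply Lemma 4 at $t=K_3m$. From any state with $t$ periods left, the probability of no further sale is at least $a^t$. So the event $\mathcal A=\{S_0>c_1\varrho K_3m\}$ satisfies

$$\mathbb P_g(\mathcal A)\ge c\varrho^2a^{K_3m}\ge T^{-2}K^{-m}.$$

On $\mathcal A$ the integer $S_0$ is at least $1$, and therefore $S_t\ge S_0\ge8K_1\theta m$ for every $t$.

On $\mathcal A$, consider $W_t=w(S_t,t-1)$ for $t=T,\dots,1$. This sequence starts at $W_T\le\theta$ and ends at $W_1=1$. Whenever $W_t\le2\theta$, Lemma 3 gives

$$W_{t-1}\le w(S_t,t-2)\le W_t+\frac{K_1W_t^2}{S_t}\le W_t+\frac\theta{2m}.$$

The sequence therefore visits each interval $[\theta+j\theta/m,\ \theta+(j+\frac12)\theta/m]$, for $0\le j<m$. By Lemma 2(b), the corresponding prices satisfy $|q_i-q_j|\ge c\omega|i-j|/m$.

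The absolute values of the Lagrange basis polynomials for these prices sum, on $I$, to at most

$$\Big(\frac m{c\omega}\Big)^{m-1}\sum_{j=0}^{m-1}\frac1{j!\,(m-1-j)!}\le\Big(\frac K\omega\Big)^m.$$

By (2), the interpolation remainder is at most $\|f^{(m)}\|_\infty/m!\le(K/\sqrt m)^m\|f\|_{\mathcal H}$. Thus on $\mathcal A$,

$$\|f\|_\infty\le(K/\omega)^m\max_{p\text{ posted}}|f(p)|+(K/\sqrt m)^m\|f\|_{\mathcal H}.$$

Taking the conditional expectation given $\mathcal A$ proves the theorem. $\square$

**Lemma 2.** *Let $c_0=aX/4$.*

*(a) $\Phi$ is convex, nondecreasing and $(1-a)$-Lipschitz, and $u(w)$ is a subgradient at $w$. For $w\in(0,1]$,*
$$c_0w^2\le\Phi(w)\le Lw^2/4,\qquad 0<x(w)<w,\qquad c_0w\le u(w)\le Lw.$$

*(b) There is a constant $\kappa\in(0,c_0]$ such that, for $0<w<w'\le X$, both $x(w')-x(w)$ and $u(w')-u(w)$ are at least $\kappa(w'-w)$.*

*Proof.* (a) The function $\Phi$ is a maximum of affine functions with slopes in $[0,1-a]$. We have $ax\le\varphi(x)\le Lx$. Choosing $x=wX/2$ gives the lower bound on $\Phi$, and maximizing $(w-x)Lx$ gives the upper bound. Since $\Phi(w)>0$, we have $0<x(w)<w$. Hence $\Phi(w)/w\le u(w)\le Lw$.

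(b) Write $x,u$ and $x',u'$ for the values at $w$ and $w'$. Both maximizers are interior, so

$$\varphi'(x)=\frac u{w-x}\ge c_0,\qquad w=x+\frac{\varphi(x)}{\varphi'(x)},$$

and likewise at $w'$. Subtracting gives $w'-w\le(1+L/c_0+L/c_0^2)|x'-x|$.

Convexity gives $u'\ge u$. It follows that $x'\ge x$, since otherwise $x'$ would be strictly better than $x$ at $w$. Finally, $(w'-x')u'\ge(w'-x)u$ rearranges to $(w'-x)(u'-u)\ge(x'-x)u'$. Hence $u'-u\ge c_0(x'-x)$. $\square$

**Lemma 3.** *Let $s\ge1$ and $t\ge0$.*

*(a) $w(s,t)\in(0,1]$ is nondecreasing in $s$ and nonincreasing in $t$. Also $D_g(s,t)=0$ if $t<s$, and $D_g(s,t)\ge c_0^s$ if $t\ge s$.*

*(b) $cs/(s+t)\le w(s,t)\le Ks/(s+t)$.*

*(c) There are constants $w_0\in(0,X]$ and $K_1$ such that, whenever $w(s,t+1)\le w_0$,*
$$w(s,t)-w(s,t+1)\le K_1w(s,t+1)^2/s.$$

*Proof.* (a) We have $w(s,0)=1$. By (6), Lemma 2(a) and induction on $t$,

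$$w(s-1,t)\le w(s,t+1)\le w(s,t),\qquad w(s,t+1)\ge a\,w(s,t),$$

and $w(s,t)=1$ for $t<s$. With the convention $D_g(0,0)=1$, convexity gives

$$D_g(s,s)=\Phi(1)-\Phi(w(s-1,s-1))\ge\Phi(1)D_g(s-1,s-1).$$

Since $\Phi(1)\ge c_0$, the last claim follows.

(b) By (a), $s-V_g(s,t)=\sum_{j\le s}w(j,t)\le s\,w(s,t)$. Since $V_g(s,2t)\le s$,

$$tc_0w(s,2t)^2\le V_g(s,2t)-V_g(s,t)\le s\,w(s,t).$$

Thus $r_t=t\,w(s,t)/s$ satisfies $r_1\le1$ and $r_{2t}^2\le4r_t/c_0$. So $r_t\le4/c_0$ at powers of two, and $w(s,t)\le8s/(c_0t)$ for all $t\ge1$. Together with $w\le1$, this is the upper bound.

For any $y\in[0,1]$, split each price as $(1-y)+(y-x)$. At most $s$ units are sold, so $V_g(s,t)\le s(1-y)+t\Phi(y)$. Therefore $s\,w(s,t)\ge sy-tLy^2/4$. Taking $y=s/(L(s+t))$ gives the lower bound.

(c) Put $t_0=\lfloor t/2\rfloor$. By (b), $w(s,t_0)\le Kw(s,t+1)$. For small enough $w_0$, we therefore have $w(j,\tau)\le X<1$ for all $j\le s$ and $\tau\ge t_0$. In particular $t\ge t_0\ge s$.

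For such $j\ge1$ and $\tau$, let $z_j(\tau)=w(j,\tau)-w(j-1,\tau)$ and

$$\bar u_j=\int_0^1u\big(w(j-1,\tau)+yz_j(\tau)\big)\,dy.$$

Put $z_0=\bar u_0=0$. Equation (6) and Lemma 2 give

$$z_j(\tau+1)=(1-\bar u_j)z_j(\tau)+\bar u_{j-1}z_{j-1}(\tau),\qquad\bar u_j-\bar u_{j-1}\ge\tfrac\kappa2\big(z_j(\tau)+z_{j-1}(\tau)\big).$$

With $z=\max\{z_j(\tau),z_{j-1}(\tau)\}$, it follows that $z_j(\tau+1)\le z-\kappa z^2/2$. The right side is increasing on $[0,1]$. Hence $M_\tau=\max_{j\le s}z_j(\tau)$ satisfies $M_{\tau+1}\le M_\tau-\kappa M_\tau^2/2$.

Thus $1/M_\tau$ increases by at least $\kappa/2$ at each step, and $M_t\le4/(\kappa t)$. Using (6) and then (b),

$$w(s,t)-w(s,t+1)\le Lw(s,t)M_t\le Kw(s,t+1)/t\le K_1w(s,t+1)^2/s.\qquad\square$$

**Lemma 4.** *Let $\varrho=C/T\le1$. Then $V_g(C,T)-V_g(C,T-1)\ge c\varrho^2$. Moreover, there is a constant $c_1>0$ such that, under $\psi_g$ and demand $g$,*

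$$\mathbb P_g(S_t>c_1\varrho t)\ge c\varrho^2\qquad(1\le t\le T).$$

*Proof.* Let $G(s,t)=V_g(s,t)-V_g(s,t-1)=\Phi(w(s,t-1))$. Lemmas 2 and 3 give $G(C,T)\ge c\varrho^2$ and $G(s,t)\le\min\{1,Ks^2/t^2\}$.

Let $t\ge2$, and let $u$ be the sale probability of the optimal price at $(s,t)$. That price is also feasible at $(s,t-1)$. Subtracting the resulting Bellman inequality from the Bellman equation at $(s,t)$ gives

$$G(s,t)\le uG(s-1,t-1)+(1-u)G(s,t-1).$$

Iterating,

$$c\varrho^2\le G(C,T)\le\mathbb E_gG(S_t,t)\le Kc_1^2\varrho^2+\mathbb P_g(S_t>c_1\varrho t).$$

Choose $c_1$ small. $\square$

### A.3 Proof of Theorems 2 and 3

Put $\Lambda=\log(3NT)$, $e_n=\mu_n-h$ and $\epsilon_i=d_i-h(p_i)$. Define

$$\|f\|_n^2=\lambda\|f\|_{\mathcal H}^2+\sum_{i\in\mathcal D_n}f(p_i)^2.$$

Let $Y_n\le1$ be the largest value of $|e_n|$ at a price posted in season $n$. Let $y_n$ be its conditional expectation given the earlier seasons. Lemma 5 below supplies an event $\mathcal E$ on which $\|e_n\|_{\mathcal H}\le K\Lambda$, and shows that $\sum_n\mathbb Ey_n^2\le K\Lambda^4$.

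By coupling, the expectation of $Y_n$ under demand $\mu_n$ is at most $(1+T)y_n$. Apply Theorem 1 with $g=\mu_n$ and $f=e_n$. On $\mathcal E$, for every integer $1\le m\le\rho_0T$,

$$\|e_n\|_\infty\le T^3(K/\omega)^my_n+\Lambda(K/\sqrt m)^m. \tag{7}$$

Squaring and summing, and using $\mathbb P(\mathcal E^c)\le1/N$, we obtain

$$\mathrm{Err}:=\sum_{n\le N}\mathbb E\|e_n\|_\infty^2\le\Lambda^4T^6(K/\omega)^{2m}+\Lambda^2N(K/m)^m. \tag{8}$$

By coupling again, the conditional regret of season $n$ is at most $2T^2\|e_n\|_\infty$. Therefore

$$\mathrm{Regret}_h(N)\le2T^2\sqrt{N\,\mathrm{Err}}\le\Lambda^2T^5(K/\omega)^m\sqrt N+\Lambda T^2N(K/\sqrt m)^m. \tag{9}$$

For fixed $b>0$, let $m(b)$ be the least positive integer with $m^m\ge N^b$. Then

$$m(b)=O(\log N/\log\log N),\qquad m(b)^{m(b)}=N^{b+o(1)},\qquad K^{m(b)}=N^{o(1)}.$$

*Theorem 2.* Use $\omega\ge1/m$ in (9), with $m=\min\{m(1/3),\lfloor\rho_0T\rfloor\}$. The first term is at most $K_\varepsilon T^6N^{5/6+\varepsilon}$. The second obeys the same bound if $m=m(1/3)$. Otherwise it is at most $KT^{-cT}N\log(3N)$.

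*Theorem 3(a).* Here $\omega\ge\rho$, and $m=m(1)\le\rho_0T$ for large $N$. So (8) gives $\mathrm{Err}\le N^{o(1)}$, and (9) gives the claim.

*Theorem 3(b).* Consider a state in season $n$ with true bid price $D$ and estimated bid price $\widehat D$. Put $r(p)=(p-D)h(p)$ and $\widehat r(p)=(p-\widehat D)\mu_n(p)$. The posted price $\widehat p$ maximizes $\widehat r$. Its gap $\Gamma=r(p_D)-r(\widehat p)$ therefore satisfies

$$\Gamma\le\|(r-\widehat r)'\|_\infty|p_D-\widehat p|\le KT^2\|e_n\|_{C^1}\sqrt{\Gamma/\gamma}.$$

Hence the regret is at most $K\gamma^{-1}T^5\sum_n\mathbb E\|e_n\|_{C^1}^2$. Always $\|e_n\|_{C^1}\le K$. By (2) and Hölder's inequality, for each fixed $j\ge2$,

$$\sum_n\mathbb E\|e_n\|_{C^1}^2\le K_j\Lambda^2N^{1/j}\,\mathrm{Err}^{1-1/j}+K\le N^{1/j+o(1)}.$$

Since $j$ is arbitrary, the proof is complete. $\square$

**Lemma 5.** *There are $\beta=K\Lambda\ge\max\{1,\sqrt\lambda B\}$ and an event $\mathcal E$ of probability at least $1-1/(NT)$ on which, for all $n\le N$ and $f\in\mathcal H$,*

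$$\|e_n\|_n\le\beta,\qquad\Big|{\sum}'\epsilon_if(p_i)\Big|\le\beta\Big(\lambda\|f\|_{\mathcal H}^2+{\sum}'f(p_i)^2\Big)^{1/2}.$$

*Here $\sum'$ runs over $i\in\mathcal D_n$ with $p_i\ne p_l$. Moreover, $\sum_{n\le N}\mathbb Ey_n^2\le K\Lambda^4$.*

*Proof.* Apply (3) with $\delta=1/(2NT)$ twice, to all observations and to those with $p_i\ne p_l$. This gives the second inequality. Optimality of $\mu_n$ along the segment towards $h\in\mathcal S$ gives

$$\|e_n\|_n^2\le\sum_{i\in\mathcal D_n}\epsilon_ie_n(p_i)-\lambda\langle h,e_n\rangle_{\mathcal H}\le(K\Lambda+\sqrt\lambda B)\|e_n\|_n,$$

which proves the first.

Let $\sigma_n(p)=\sup\{|f(p)|:\|f\|_n\le1\}$, and let $\xi_n$ be the sum of $\sigma_n(p)^2$ over the prices posted in season $n$. That season multiplies $\det(\mathrm{Id}+\mathbf K/\lambda)$ by $\det(\mathrm{Id}+\mathbf M)$, where $\mathbf M$ is positive semidefinite with trace $\xi_n$. This factor is at least $1+\xi_n$. Thus

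$$\sum_n\min\{1,\xi_n\}\le2\sum_n\log(1+\xi_n)\le K\Lambda^2.$$

On $\mathcal E$ we have $Y_n^2\le\beta^2\min\{1,\xi_n\}$. Jensen's inequality now gives $\sum_n\mathbb Ey_n^2\le\sum_n\mathbb EY_n^2\le K\Lambda^4$. $\square$

## Appendix B. Lower Bounds

### B.1 Proof of Theorem 4

The upper bounds follow from Theorem 2 and from $\mathrm{Regret}_h(N)\le CN$. In this subsection constants may depend on $C$, and $N$ is large. Put $J=[3/8,1]$ and

$$\mathcal H_0=\{f\in\mathcal H:f(1/2)=f(1)=0\}.$$

Lemma 6 below constructs a curve $h_0$ whose revenue has equal peaks at $1/4$ and $1/2$, together with $v\in\mathcal H_0$ satisfying $v(1/4)=1$.

Fix $\eta\in(0,1/100)$. In case (a), put $\alpha=1/6+\eta$ and $\delta=N^{-1/24}$. In case (b), put $\alpha=2\eta$ and $\delta=(\log N)^{-20}$. The true curve is

$$h=h_0+Av,\qquad A=N^{-\alpha-3\eta}.$$

It is strictly decreasing and lies in $\mathcal S_B$ for $B\ge B_0:=\|h_0\|_{\mathcal H}+1$.

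*Step 1: most estimates are close to $h_0$.* Call season $n$ good if $\|e_n\|_\infty\le\delta$, and bad otherwise. Use (7) with $m=m(1/11)$ in case (a), and with $m=\lfloor\rho_0\log\log N\rfloor$ in case (b). Its second term is then at most $\delta/2$. On $\mathcal E$, a bad season must have $y_n\ge\delta/(2T^3(Km)^m)$.

By Lemma 5, the expected number of bad seasons on $\mathcal E$ is at most $N^{1/12+2/11+o(1)}$ in case (a), and $N^{o(1)}$ in case (b). Markov's inequality gives an event $\mathcal E'\subseteq\mathcal E$ of probability $1-o(1)$ on which the bad seasons contain at most $N^{1/3}$ periods in case (a), and at most $N^\eta$ periods in case (b).

By (2), on $\mathcal E$,

$$\zeta_n:=T^2\|\mu_n-h_0\|_{C^2}\le KT^2\big(\sqrt{\Lambda\|e_n\|_\infty}+A\big). \tag{10}$$

This is $o(1)$ uniformly over good seasons, so Lemma 6 applies to their estimates. In particular, for each $f\in\mathcal H_0$ we have $\mu_n+zf\in\mathcal S$ whenever $|z|$ is small.

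*Step 2: the estimate at $1/4$ follows its own samples.* Generate the outcomes at price $1/4$ from an i.i.d. sequence drawn in advance. Let $Z_\nu$ be the sum of its first $\nu$ centered terms. Let $\nu_n$ be the number of observations at $1/4$ before season $n$.

Work on $\mathcal E'$, and take the function $f$ from Lemma 7. In a good season, the least squares objective has zero derivative in direction $f$. This gives

$$\nu_ne_n(1/4)-Z_{\nu_n}={\sum}'\epsilon_if(p_i)-\Big({\sum}'e_n(p_i)f(p_i)+\lambda\langle e_n,f\rangle_{\mathcal H}\Big)-\lambda\langle h,f\rangle_{\mathcal H}.$$

By Lemmas 5 and 7 and Cauchy–Schwarz, each of the three terms has absolute value at most $\beta N^\alpha$. The function $f$ may depend on the data, because Lemma 5 holds for all $f$ at once. Since $h(1/4)=1/2+A$,

$$\nu_n\big(\mu_n(1/4)-\tfrac12\big)\le Z_{\nu_n}+3\beta N^\alpha+\nu_nA. \tag{11}$$

*Step 3: the policy abandons $1/4$.* Let $\bar\nu=\lceil N^{2\alpha+4\eta}\rceil$, and define

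$$\mathcal Z=\{Z_\nu\le-\sqrt{\bar\nu}\text{ for all }\bar\nu\le\nu\le2\bar\nu\}.$$

The increments are bounded and their variance tends to $1/4$. By the central limit theorem, $\mathbb P(Z_{\bar\nu}\le-2\sqrt{\bar\nu})\ge c$. By Kolmogorov's inequality, the next $\bar\nu$ partial sums stay within $\sqrt{\bar\nu}$ of $Z_{\bar\nu}$ with probability at least $3/4$. Hence $\mathbb P(\mathcal Z)\ge c$.

On $\mathcal Z\cap\mathcal E'$, consider a good season with $\bar\nu\le\nu_n\le2\bar\nu$. The right side of (11) is negative, because $\sqrt{\bar\nu}\ge N^{\alpha+2\eta}$ and the other two terms are $O(N^{\alpha+\eta})$. By Lemma 6(c), that season never posts $1/4$.

When $\nu_n$ first reaches $\bar\nu$, it is at most $\bar\nu+T$. After that, as long as it is at most $2\bar\nu$, only bad seasons increase it. They add at most $N^{2\alpha}=o(\bar\nu)$ in total. So $1/4$ is posted at most $2\bar\nu\le\sqrt N$ times in all.

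*Step 4: the loss.* By Lemma 4 and coupling, a good season has stock in its last period with conditional probability at least $cT^{-2}-T\delta\ge cT^{-2}/2$. By Azuma's inequality, with probability $1-o(1)$ the number of seasons with stock in the last period is within $N^{2/3}$ of the sum of the conditional probabilities.

Combine this with Steps 1 and 3 and Lemma 6(c). With probability at least $c$, at least $cN/T^2$ seasons post a price in $J$ in their last period. By Lemma 6(b), each such price has Bellman gap at least $A/5$. Therefore

$$\mathrm{Regret}_h(N)\ge cAN/T^2=N^{1-\alpha-3\eta-o(1)}.$$

Since $\eta$ is arbitrary, both lower bounds follow. $\square$

**Lemma 6.** *There are $h_0\in\mathcal S$ and $v\in\mathcal H_0$, with $h_0(1/4)=1/2$ and $v(1/4)=1$, such that the following hold.*

*(a) Every $g\in h_0+\mathcal H_0$ sufficiently close to $h_0$ in $C^2$ is strictly decreasing and lies in $\mathcal S$. It satisfies $pg(p)<g(1/4)/4$ on $(1/4,3/8]$, and $((p-D)g(p))''\le-1/2$ on $J$ for all $D\in[0,1]$.*

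*(b) For small $A>0$, in the last period, every price in $J$ has gap at least $A/5$ under $h_0+Av$. Every price outside $J$ has gap at least $A/5$ under $h_0-Av$.*

*(c) Let $q(s,t)$ maximize $(p-D_{h_0}(s,t-1))h_0(p)$ over $J$. Then $q(1,1)=1/2$. Suppose that $g\in h_0+\mathcal H_0$ and that $\zeta=T^2\|g-h_0\|_{C^2}$ is below a small constant depending on $C$. In each state with $s\le C$ and $t\le T$, the policy $\psi_g$ posts either a price in $J$ within $K\zeta$ of $q(s,t)$, or the price $1/4$. The latter requires $g(1/4)\ge1/2$.*

*Proof.* Start from the $C^2$ function

$$\tilde h(p)=\tfrac12(1-p)+64\big(\tfrac38-p\big)_+^3.$$

It satisfies $\tilde h\le\tilde h(1/4)=1/2$, $-7/2\le\tilde h'\le-1/2$ and $|\tilde h''|\le48$. On $J$ we have $((p-D)\tilde h)''=-1$. For $p\in[1/4,3/8]$, put $y=3-8p\in[0,1]$. Then

$$\tfrac18-p\tilde h(p)=\tfrac1{128}(1-y)(1+3y+4y^2-2y^3)\ge\tfrac1{16}\big(p-\tfrac14\big).$$

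So every $g\in\mathcal H$ that is close to $\tilde h$ in $C^2$, with $g(1)=0$ and $g(1/2)=1/4$, has the properties in (a).

The functions $[P]$ with $P$ a polynomial are dense in $C^2(I)$. After a small Hermite correction, we obtain such a function $h_0$ that agrees with $\tilde h$ at $1/4$, $1/2$ and $1$, and has the same derivative at $1/2$. Choose $v=[P]$ with $P$ quadratic. This proves (a).

On $J$, strong concavity gives $ph_0(p)\le1/8-(p-1/2)^2/4$, with equality at $1/2$. Since $v(1/2)=0$, we get $\max_Jp(h_0+Av)(p)\le1/8+KA^2$. Under $h_0\pm Av$, the price $1/4$ earns $1/8\pm A/4$ and the price $1/2$ earns $1/8$. With (a), this proves (b) and shows that $q(1,1)=1/2$.

For the rest of (c), suppose that $p<3/8$ is optimal under $g$ at bid price $D$. Since $\tilde h(p)\ge5/16$, we may assume $g(p)\ge1/4+1/20$. Comparing $p$ with the price $1/2$ gives

$$\tfrac18+\tfrac D{20}\le pg(p)\le\tfrac14g(\tfrac14)\le\tfrac18+\zeta.$$

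For small $\zeta$, Lemma 3(a) forces $D=0$. Then $p=1/4$ by (a), and $g(1/4)\ge1/2$.

Otherwise the optimal price lies in $J$. By coupling, $|D_g-D_{h_0}|\le2\zeta$. The two objectives are strongly concave on $J$ and their derivatives differ by at most $K\zeta$. So their maximizers differ by at most $K\zeta$. $\square$

**Lemma 7.** *In either case of Theorem 4, on $\mathcal E'$ and for large $N$, there is $f\in\mathcal H_0$ with $f(1/4)=1$ and*

$$\lambda\|f\|_{\mathcal H}^2+\sum_{i\in\mathcal D_{N+1}:\ p_i\ne1/4}f(p_i)^2\le N^{2\alpha}.$$

*Proof.* We work in $x=1-p\in[0,3/4]$. For $1\le t_0\le T$, define

$$R_{t_0}(x)=x\prod_{s=1}^C\prod_{t=1}^{t_0}\big(x-1+q(s,t)\big)^{\lceil3/\eta\rceil}.$$

This polynomial has degree $O(t_0)$ and vanishes at $0$ and $1/2$. Each linear factor has absolute value at most $1$ on $[0,3/4]$, and at least $1/8$ at $3/4$. Moreover,

$$|R_{t_0}(1-p)|\le1/N\quad\text{if }|p-q(s,t)|\le N^{-\eta/3}\text{ for some }s\le C,\ t\le t_0. \tag{12}$$

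*Case (a).* Let $m=m(1/3)$ and $t_0=\lceil m/\log m\rceil$. Put $P(x)=x^mR_{t_0}(x)$ and $f=[P]/[P](1/4)$. The degree of $P$ is $r=m(1+o(1))$, and its coefficients have absolute sum at most $2^r$. Also $[P](1/4)\ge c\,8^{-r}=N^{-o(1)}$. Hence $\|f\|_\infty\le N^{o(1)}$, and (1) gives

$$\|f\|_{\mathcal H}^2\le K^rr!\le N^{1/3+o(1)}.$$

Bad seasons contribute at most $N^{1/3+o(1)}$ to the sum. Now take a price $p\ne1/4$ posted in a good season with $t$ periods left. If $t\le t_0$, then (10), Lemma 6(c) and (12) give $|f(p)|\le N^{-1+o(1)}$. If $t>t_0$, Lemmas 2(a) and 3(b) give $1-p\le K/t_0$, so

$$|f(p)|\le N^{o(1)}(K/t_0)^m=N^{-1/3+o(1)}.$$

There are at most $NT$ observations. The total is therefore at most $N^{1/3+o(1)}\le N^{2\alpha}$.

*Case (b).* Let $\Omega_n=\sup\{\|f\|_\infty:\|f\|_n\le1\}$. Since $\Omega_1=\lambda^{-1/2}$, there is a last season $n_*\le N$ with $\Omega_{n_*}>N^{-\eta}$. We construct one factor that is small on the data before $n_*$, and use $R_T$ for the data after $n_*$.

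Choose $f_0$ with $\|f_0\|_{n_*}\le1$ and $\|f_0\|_\infty>N^{-\eta}$. Let $P$ consist of the terms of its series in (1) of degree less than $r=m(3)$. The omitted tail is at most $(K/\sqrt r)^r\le1/N$ on $[0,3/4]$. Thus

$$\max_{[0,3/4]}|P|\ge\tfrac12N^{-\eta},\qquad\sum_{i\in\mathcal D_{n_*}}P(1-p_i)^2\le K.$$

Divide $P$ by $x-z$ for every complex root $z$ with $|z-3/4|<1/16$, counted with multiplicity. The quotient $Q$ is a real polynomial. It satisfies $|Q|\ge|P|$ on $[0,3/4]$ and $|Q|\le16^r|P|$ on $[0,5/8]$. Every remaining root obeys $|x-z|\le13|3/4-z|$ for $x\in[0,3/4]$. Therefore

$$|Q(3/4)|\ge13^{-r}\max_{[0,3/4]}|Q|\ge N^{-\eta-o(1)}. \tag{13}$$

Next we bound the norm. Suppose a polynomial has coefficients $|b_j|\le M\ell^{-j}/\sqrt{j!}$ and a root $z$ with $|z|\le1$. Its quotient by $x-z$ has coefficients $\sum_{i>j}b_iz^{i-j-1}$. Since $i!\ge j!\,(i-j)!$, these are at most $KM\ell^{-j}/\sqrt{j!}$ in absolute value. The polynomial $P$ satisfies the hypothesis with $M=\lambda^{-1/2}$, so the coefficients of $Q$ are at most $K^r\ell^{-j}/\sqrt{j!}$.

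The polynomial $R_T$ has degree $r'=O(T)=o(r)$, and its coefficients have absolute sum at most $2^{r'}$. Using $(j+i)!\le j!\,(2r)^i$ for $j<r$ and $i\le r'$, formula (1) gives

$$\|[QR_T]\|_{\mathcal H}\le K^rr^{r'}=N^{o(1)}.$$

Put $f=[QR_T]/[QR_T](1/4)$. By (13),

$$\|f\|_{\mathcal H}\le N^{\eta+o(1)},\qquad|f(p)|\le N^{o(1)}|R_T(1-p)|\le N^{o(1)}.$$

It remains to bound the sum, which we split into three parts.

- In good seasons before $n_*$, prices other than $1/4$ lie in $J$. There $|f(p)|\le N^{\eta+o(1)}|P(1-p)|$, so these seasons contribute at most $N^{2\eta+o(1)}$.
- Bad seasons and season $n_*$ contribute at most $N^{\eta+o(1)}$.
- In good seasons after $n_*$, we have $\|e_n\|_\infty\le\beta\Omega_n\le\beta N^{-\eta}$. By (10) and Lemma 6(c), bound (12) applies to every posted price other than $1/4$. These seasons contribute $o(1)$.

The total is at most $N^{2\eta+o(1)}\le N^{2\alpha}$. $\square$

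### B.2 Proof of Lemma 1

*Upper bound.* In season $n$, choose $g_n\in\mathcal S$ with $\|g_n-\mu_n\|_n\le\beta$ that maximizes $V_g(C,T)$ to within $1/N$. Follow $\psi_{g_n}$. The proof of Lemma 5 does not depend on how prices are chosen. On $\mathcal E$ we therefore have $V_{g_n}(C,T)\ge V_h(C,T)-1/N$ and $\|g_n-h\|_n\le2\beta$.

Define $y_n$ using $g_n-h$ in place of $e_n$. The same proof gives $\sum_n\mathbb Ey_n^2\le K\Lambda^4$. By coupling, whenever $\|\mu_n-h\|_n\le\beta$, the conditional regret of season $n$ is at most $T^2y_n+1/N$. Cauchy–Schwarz gives the bound.

*Lower bound.* Fix any policy. Let $h_\pm=h_0\pm Av$, where $A=c'T^{-5/2}N^{-1/2}$ and $c'$ is small. Among seasons with stock in the last period, let $M_J$ count those whose last price is in $J$, and let $M'$ count the others.

The first $T-1$ periods of a season earn at most $V_h(C,T-1)$ in expectation, and the last earns at most $1$. By Lemma 4, for some constant $c_2>0$,

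$$\mathrm{Regret}_{h_+}(N)\ge c_2N/T^2-\mathbb E_+(M_J+M').$$

We may therefore assume $\mathbb E_+(M_J+M')\ge c_2N/(2T^2)$.

We have $|v(p)|\le K(1-p)$ and $h_-(p)(1-h_-(p))\ge a^2(1-p)$. So each observation contributes at most $KA^2$ to the Kullback–Leibler divergence between the two laws. For small $c'$, Pinsker's inequality bounds their total variation distance by $KA\sqrt{NT}\le c_2/(4T^2)$. Lemma 6(b) then gives

$$\mathrm{Regret}_{h_+}(N)+\mathrm{Regret}_{h_-}(N)\ge\frac A5\big(\mathbb E_+M_J+\mathbb E_-M'\big)\ge\frac{c_2AN}{20T^2}=cT^{-9/2}\sqrt N.\qquad\square$$
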